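# Convex optimisation over cloud-based multi-agent networks with per-agent cost independent of the network size

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a convex program in which $n$ agents hold local objective functions and constraints, and a cloud center holds global ones that couple the agents. The local sets are bounded, the local objectives are Lipschitz, and the global objective varies by at most $n$. The accuracy $\varepsilon$ is averaged over the agents, and computation at the cloud center is not counted. We give two deterministic algorithms whose cost for every agent is independent of the network size, the number of global constraints and the conditioning. In the first, an agent with $p_i$ variables evaluates $O(p_i\log(1/\varepsilon))$ subgradients and projections, as it would if it were alone. In the second, local computation is unrestricted, and agents of bounded dimension each exchange $O(\log(1/\varepsilon))$ bits over the whole run. With known round-trip delay bounds $\tau_i$, measured in cloud iterations, this run takes time $O((\sum_i\tau_i^2)^{1/2}\log(1/\varepsilon))$. For equal dimensions and small $\varepsilon$, the oracle bound is optimal among deterministic algorithms up to a constant factor. So is the bit bound in each fixed dimension.

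**Keywords:** cloud computing; distributed optimisation; oracle complexity; communication complexity; communication delays; cutting planes; path following.

## 1 Introduction

A cloud center is linked to $n$ agents. Agent $i$ owns a variable $x_i\in\mathbb R^{p_i}$, an objective function $f_i$ and a constraint set $\mathcal X_i$. The cloud center owns functions $h,g_1,\dots,g_m$ of the stacked variable $x\in\mathbb R^p$, where $p=\sum_ip_i$. Together they must solve

$$
\begin{aligned}\min\quad&\sum_{i=1}^nf_i(x_i)+h(x),\\ s.t.\quad&x_i\in\mathcal X_i,\ i=1,\dots,n,\\ &g_j(x)\le0,\ j=1,\dots,m.\end{aligned}\tag{1}
$$

This model describes robot teams with distance constraints (Hale et al., 2015). It also covers any sum of convex functions that each depend on a few coordinates of a shared vector.

Uploading the local data is expensive, since describing a Lipschitz convex function of $d$ variables to accuracy $\varepsilon$ takes on the order of $\varepsilon^{-d/2}$ bits (Bronshtein, 1976). Xu et al. (2018) instead proposed two methods, one of them based on the alternating direction method of multipliers (ADMM). In both, agent $i$ exchanges $O(p_i)$ numbers per iteration whatever the network size. They left the effect of delays open. The load per iteration must still be multiplied by the number of iterations, and for general convex problems the guarantee for ADMM is polynomial in $1/\varepsilon$ (He and Yuan, 2012).

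We ask how much an agent must do over the entire run. An isolated agent needs $\Theta(p_i\log(1/\varepsilon))$ subgradients at high accuracy (Nemirovski and Yudin, 1983). A coupled agent might need far more, because news from any other agent can move its optimal decision. A standard cutting-plane method consults it $O(p\log(1/\varepsilon))$ times. Interior-point decomposition (Necoara and Suykens, 2009) consults it a number of times that grows like $\sqrt n$.

For linear coupling, Dong et al. (2022) reduced the total number of oracle calls to $O(p\log(p/\varepsilon))$. Ghadiri et al. (2024) bounded a prescribed weighted total, as well as the total number of bits. These bounds allow the work to concentrate on a few agents, which matters when each agent has its own battery and link.

This paper shows that no agent has to pay for the coupling. Under the normalisation and averaged accuracy of Section 2.1, we prove the following.

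- Every agent makes only $O(p_i\log(1/\varepsilon))$ oracle calls, with an absolute constant (Theorem 1).
- With unrestricted local computation, every agent exchanges only $O(p_i^2\log^{3/2}(2p_i)\log(\bar p/\varepsilon))$ bits, where $\bar p=p/n$. Under known delay bounds $\tau_i$, the run takes $O((\sum_ip_i\tau_i^2)^{1/2}\log(\bar p/\varepsilon))$ cloud iterations without waiting (Theorem 2).

Both algorithms rest on one idea. Each agent has its own barrier weight. All weights decay together, but the weight of an agent rises whenever it is made to work. The rises are small enough to preserve linear convergence, and an agent with a large weight no longer needs to be consulted.

Section 2 develops the cutting-plane algorithm and Section 3 the path-following algorithm. Section 4 gives the lower bounds, and Section 5 concludes. Proofs are in the appendices.

## 2 Cutting-plane-based distributed constrained optimisation

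Section 2.1 reformulates equation (1) for both algorithms. Sections 2.2 and 2.3 derive and outline the first one. Section 2.4 states its guarantee, and Section 2.5 compares it with earlier results.

### 2.1 Problem reformulation

Write $\mathbb B$ for the Euclidean unit ball of the relevant dimension and $|\cdot|$ for volume. Let

$$\mathcal C=\{y\in\mathbb R^p:\ \|y_i\|\le1\ \text{for all }i,\ \ g_j(y)\le0\ \text{for all }j\}.$$

**Assumption 1:** *Each $\mathcal X_i\subseteq\mathbb B$ is nonempty, closed and convex. Each $f_i$ is convex and 1-Lipschitz on $\mathbb R^{p_i}$.*

**Assumption 2:** *The functions $h$ and $g_j$ are convex and continuous, $0\le h\le n$ on $\mathcal C$, and equation (1) is feasible.*

Other bounds on the data reduce to these by rescaling. We need no smoothness, strong convexity or Slater point.

Let $F^*$ be the optimal value and let $0<\varepsilon\le1/2$. An *$\varepsilon$-solution* consists of points $x_i\in\mathcal X_i$ held by the agents and a point $y\in\mathcal C$ held by the cloud center, such that

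$$\sum_i\|x_i-y_i\|\le\varepsilon n,\qquad\sum_if_i(x_i)+h(y)\le F^*+\varepsilon n.\tag{2}$$

Replacing $\varepsilon$ by $\varepsilon/n$ gives total rather than averaged accuracy.

An *oracle call* to agent $i$ at a point $\xi$ returns the projection $\xi'=\mathcal P_{\mathcal X_i}(\xi)$, the value $f_i(\xi')$ and a subgradient of $f_i$ at $\xi'$. One call yields $x_i^\circ=\mathcal P_{\mathcal X_i}(0)$. We subtract a constant so that $f_i(x_i^\circ)=0$. Every point of $\mathcal X_i$ is within distance 1 of $x_i^\circ$, so $|f_i|\le1$ on $\mathcal X_i$.

Put $\sigma=\varepsilon/4$ and $\nu_i=p_i+1$, and define subsets of $\mathbb R^{\nu_i}$ by

$$\mathcal E_i=\{(\xi,\eta):\xi\in\mathcal X_i,\ f_i(\xi)\le\eta\le1\},\qquad\mathcal K_i=\mathcal E_i+\sigma\mathbb B\subseteq2\mathbb B.$$

For $z=[z_1;\cdots;z_n]$ with $z_i=(\xi_i,\eta_i)$, let

$$H(z)=\sum_i\eta_i+\min_{y\in\mathcal C}\Big\{h(y)+\frac4\sigma\sum_i\|\xi_i-y_i\|\Big\}.\tag{3}$$

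The cloud center knows $H$. It is finite, convex, and $L$-Lipschitz in each block with $L=5/\sigma$. An optimal solution of equation (1) gives a point $z^*\in\prod_i\mathcal E_i$ with $H(z^*)\le F^*$.

The next two lemmas are proved in Appendix A.

**Lemma 1:** *Suppose $z\in\prod_i\mathcal K_i$ and $H(z)\le F^*+\sigma n$. Let $y$ attain the minimum in equation (3), and let $x_i=\mathcal P_{\mathcal X_i}(\tilde\xi_i)$ for any $\tilde\xi_i$ with $\|\tilde\xi_i-\xi_i\|\le\sigma$. Then $(x,y)$ is an $\varepsilon$-solution.*

**Lemma 2:** *Let $\delta=\sigma/4$. Given $z\in\mathbb R^{\nu_i}$, one oracle call either certifies $z\in\mathcal K_i$, or yields $c\ne0$ such that $\langle c,z'-z\rangle\le0$ for all $z'\in\mathcal E_i+\delta\mathbb B$.*

### 2.2 Algorithm development

For each agent the cloud center keeps an inner convex body $\mathcal I_i\subseteq\mathcal K_i$. It also keeps an outer convex body $\mathcal O_i$ with $\mathcal E_i+\delta\mathbb B\subseteq\mathcal O_i\subseteq2\mathbb B$. Its uncertainty is measured by

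$$
V_i(z_i)=\frac{|(\mathcal I_i-z_i)^\circ|}{|\mathbb B|},\qquad W_i(u_i,t_i)=\frac1{|\mathbb B|}\int_{\mathcal O_i}\frac{d\zeta}{(t_i-\langle u_i,\zeta\rangle)^{D_i}},\tag{4}
$$

where $D_i=\nu_i+1$ and $^\circ$ denotes the polar set. We set $V_i=+\infty$ unless $z_i\in\operatorname{int}\mathcal I_i$, and $W_i=+\infty$ unless $t_i>\max_{\zeta\in\mathcal O_i}\langle u_i,\zeta\rangle$.

Given weights $\lambda_i>0$, define

$$\Phi(z,u,t)=H(z)+H^*(-u)+\sum_it_i+\sum_i\lambda_iB_i,\qquad B_i=(V_iW_i)^{1/D_i},\tag{5}$$

where $H^*$ is the convex conjugate of $H$. The first three terms form a duality gap, and the last is a barrier. The function $\Phi$ is convex.

At a minimiser of $\Phi$, the cloud center computes

$$\beta_i=\lambda_iB_i,\qquad\bar u_i=\lambda_i\nabla_{z_i}B_i,\qquad\bar z_i=\lambda_i\nabla_{u_i}B_i.\tag{6}$$

It consults agent $i$ only if

$$\langle\bar u_i,\bar z_i-z_i\rangle>\beta_i.\tag{7}$$

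In that case, either outcome of Lemma 2 at $\bar z_i$ multiplies $V_iW_i$ by at most $\theta=1-1/e$.

**Remark 1:** The barrier in equation (5) is a power of a volume, rather than its logarithm. An oracle call therefore shrinks it by a fixed factor, which pays for multiplying $\lambda_i$ by $\theta^{-1/D_i}$. In this way $\lambda_i$ counts the calls made to agent $i$.

### 2.3 Algorithm outline

Each iteration of Algorithm 1 either consults the agents that satisfy equation (7), or halves all weights.

**Algorithm 1** Reweighted cutting-plane method

**Require:** $\mathcal I_i=(x_i^\circ,0)+\sigma\mathbb B$, $\mathcal O_i=2\mathbb B$ and $\lambda_i=1$ for all $i$.

1. Compute a minimiser $(z,u,t)$ of $\Phi$.
2. If $\Phi(z,u,t)\le\sigma n$, output the solution of Lemma 1 and stop.
3. If no agent satisfies equation (7), halve every $\lambda_i$ and go to Line 1.
4. For every agent that satisfies equation (7), apply Lemma 2 at $\bar z_i$.
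   - If $\bar z_i\in\mathcal K_i$ is certified, set $\mathcal I_i\leftarrow\operatorname{conv}(\mathcal I_i\cup\{\bar z_i\})$.
   - Otherwise set $\mathcal O_i\leftarrow\mathcal O_i\cap\{\zeta:\langle c,\zeta-\bar z_i\rangle\le0\}$.
   - In both cases set $\lambda_i\leftarrow\theta^{-1/D_i}\lambda_i$.
5. Go to Line 1.

### 2.4 Convergence analysis

The following theorem is proved in Appendix B.

**Theorem 1:** *Under Assumptions 1 and 2, Algorithm 1 stops with an $\varepsilon$-solution. For every $i$, it makes at most $Cp_i\log(1/\varepsilon)$ oracle calls to agent $i$, where $C$ is an absolute constant.*

### 2.5 Comparisons with existing works

The closest work is Dong et al. (2022). The use of inner and outer bodies, coupled through barriers and refined at centroids, is theirs. Fixed weights were added by Ghadiri et al. (2024). The functions in equation (4) are characteristic functions of cones (Güler, 1996), and raising the weights of troublesome constraints goes back at least to Clarkson (1995). What we add is the primal-dual potential (5), in which the weights can adapt at no cost.

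These two papers minimise a sum of $n$ Lipschitz convex functions, the $i$th depending on $p_i$ coordinates of a shared vector. That is equation (1) with $h=0$ and global constraints that equate copies of a coordinate. Let $N_i$ be the number of calls to the $i$th function needed for total error $\varepsilon$.

- Dong et al. prove $\sum_iN_i=O(p\log(p/\varepsilon))$.
- Ghadiri et al. prove $\sum_iw_iN_i=O(P\log(P/\varepsilon))$ with $P=\sum_iw_ip_i$, for weights $w_i\ge1$ chosen before the run.
- Theorem 1, applied with accuracy $\varepsilon/(2n)$, gives $N_i=O(p_i\log(n/\varepsilon))$ for every $i$.

A single run of Algorithm 1 thus attains both earlier oracle bounds, for all weights at once. The earlier algorithms do run in polynomial time. Algorithm 1 uses exact minimisation and exact integrals, and we make no claim about its arithmetic cost.

## 3 Path-following method for distributed constrained optimisation

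Algorithm 1 transmits real numbers and may consult the agents one after another. We now count bits and time, and allow the agents unrestricted local computation.

Time is measured in iterations of the cloud center. For each agent we fix an integer $\tau_i\ge1$, intended as a bound on the time between a request and its reply. Section 3.1 derives the method, Section 3.2 outlines it, and Section 3.3 states its guarantee.

### 3.1 Algorithm development

Let $\varphi_i$ be the entropic barrier of $\mathcal K_i$, that is, the conjugate of $w\mapsto\ln\int_{\mathcal K_i}e^{\langle w,\zeta\rangle}d\zeta$. Write $\|w\|_G=(w^TGw)^{1/2}$. Let $\|\cdot\|_a$ be this norm for $G=\nabla^2\varphi_i(a)$, and $\|\cdot\|_a^*$ its dual. Fix $\rho=10^{-4}$; constants are not optimised.

A *report* of agent $i$ is a triple $(a_i,v_i,G_i)$ with $a_i\in\operatorname{int}\mathcal K_i$ and

$$\|v_i-\nabla\varphi_i(a_i)\|^*_{a_i}\le\rho^2,\qquad e^{-\rho}\nabla^2\varphi_i(a_i)\preceq G_i\preceq e^\rho\nabla^2\varphi_i(a_i).\tag{8}$$

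We call $a_i$ its anchor. The report gives an affine model $q_i(z_i)=v_i+G_i(z_i-a_i)$ of $\nabla\varphi_i$.

Switching abruptly to a new report would disturb the other agents. The cloud center therefore keeps an offset $r_i$ that cancels the switch. It fades the offset out as a counter $o_i$ of the distance travelled by $z_i$ grows. The iterate is

$$z^k=\arg\min_z\ H(z)+\sum_i\mu_i^k\Big(\big\langle v_i+[1-o_i/\rho]_+r_i,\,z_i\big\rangle+\tfrac12\|z_i-a_i\|_{G_i}^2\Big).\tag{9}$$

Like the cloud step of ADMM, this is a proximal problem in the global data.

To define the weights $\mu_i^k$, put

$$T=\Big(\sum_i\nu_i\tau_i^2\Big)^{1/2},\quad\pi_i=\tau_i^2+\frac{T^2}{p+n},\quad\gamma=\frac\rho{8T},\quad\bar\mu=\frac{5L}\rho.$$

Let $\ell_i^k$ be the recorded length of the latest step of $z_i$. Starting from $\omega_i^0=\pi_i$, set

$$
\omega_i^{k+1}=(1-\gamma)\omega_i^k+\gamma\pi_i+\frac{\omega_i^k\ell_i^k}{10\sqrt{\nu_i}},\qquad\mu_i^k=\frac{\bar\mu(p+n)}{T^2}(1-\gamma)^k\omega_i^k.\tag{10}
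$$

The floor $\pi_i\ge\tau_i^2$ makes an agent with a long delay move slowly. The last term in the update of $\omega_i$ raises the weight of an agent that moves.

The number of iterations $K$ and the budgets $R_i$ of replies are

$$\Lambda=\ln\frac{8\bar\mu(p+n)}{\sigma n},\qquad K=\lceil\Lambda/\gamma\rceil,\qquad R_i=\lceil60\sqrt{\nu_i}\,\Lambda/\rho\rceil.\tag{11}$$

Note that $\Lambda=\Theta(\log(\bar p/\varepsilon))$.

**Remark 2:** Several ingredients are borrowed.

- Proximal path following is due to Tran-Dinh et al. (2014).
- Refreshing a block only after it has moved goes back to Karmarkar (1984). Cohen et al. (2019) and Lee et al. (2019) develop this idea with bounds amortised over the blocks.
- Changing weights are used by Lee and Sidford (2014). Congested edges are reweighted by Christiano et al. (2011) and Mądry (2016).

Here the weight and the offset are both driven by the agent's own motion. This gives a bound for each block, with no factor $\log n$.

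### 3.2 Algorithm outline

The cloud center keeps iterating while requests are outstanding. An agent is *retired* once $R_i$ of its replies have been installed. Appendix C specifies how messages are encoded.

**Algorithm 2** Reweighted path-following method

**Require:** Every agent sends a report with $v_i=0$, anchored near the minimiser of $\varphi_i$. The cloud center sets $r_i=0$ and $o_i=\ell_i^0=0$, and computes $z^0$ from equation (9).

**For** $k=0,\dots,K-1$:

1. Set $o_i\leftarrow o_i+\ell_i^k$ for all $i$, and compute $\mu^{k+1}$ from equation (10).
2. Compute $z^{k+1}$ from equation (9). Set $\ell_i^{k+1}=\|z_i^{k+1}-z_i^k\|_{G_i}$.
3. If $o_i\ge\rho$ and agent $i$ has no outstanding request, request a report at an anchor $a_i'$ with $\|a_i'-z_i^{k+1}\|_{G_i}\le\rho/2$.
4. If a request was sent to agent $i$ in iteration $k-\tau_i$, install its reply, waiting for it if necessary. Set $r_i\leftarrow q_i^{\rm old}(z_i^{k+1})-q_i^{\rm new}(z_i^{k+1})$ and $o_i\leftarrow0$.
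5. For every retired agent, reset $\ell_i^{k+1}=0$.

**Finally**, send each agent the component $\xi_i^K$ of $z_i^K$ to within $\sigma$, and output the solution of Lemma 1.

### 3.3 Convergence analysis

The following theorem is proved in Appendix C.

**Theorem 2:** *Under Assumptions 1 and 2, for any integers $\tau_i\ge1$ and any finite actual delays, Algorithm 2 returns an $\varepsilon$-solution. For every $i$, agent $i$ sends and receives $O(\sqrt{p_i}\log(\bar p/\varepsilon))$ messages, containing in total*

$$O\big(p_i^2\log^{3/2}(2p_i)\,\log(\bar p/\varepsilon)\big)\ \text{bits}.$$

*If every round trip to agent $i$ takes at most $\tau_i$, the running time is*

$$O\Big(\big(\textstyle\sum_ip_i\tau_i^2\big)^{1/2}\log(\bar p/\varepsilon)\Big).$$

*All implied constants are absolute.*

A synchronous short-step method pays $\sqrt p\max_i\tau_i$ for each digit of accuracy. In Theorem 2, one slow agent adds only $\sqrt{p_i}\,\tau_i$.

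For two processors and general convex functions, the protocol of Tsitsiklis and Luo (1987) uses a number of bits quadratic in $\log(1/\varepsilon)$. They obtain a single logarithm in one dimension and for well-conditioned functions. For two-party feasibility, a single logarithm can also be obtained by applying the protocol of Braverman et al. (2021) to a fine grid.

For many parties, Ghadiri et al. (2024) use a total of $O(\sum_ip_i^2\log(p/\varepsilon))$ words of logarithmic length, with a free downlink. Theorem 2 bounds the bits of each agent separately and counts both directions.

## 4 Lower bounds

The lower bounds come from instances with no coupling at all. They follow by classical arguments, given in Appendix D. In part (b), agents speak only when polled, replies are self-delimiting, and timing carries no information, as in Algorithm 2.

**Theorem 3:** *Let $p_i=d$ for all $i$, and let $\varepsilon\le1/(16d)$. Consider a deterministic algorithm that returns an $\varepsilon$-solution for every instance satisfying Assumptions 1 and 2.*

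*(a) If it accesses the local data only through oracle calls, then on some instance it makes $\Omega(d\log(1/\varepsilon))$ calls to some agent.*

*(b) Whatever its local computation, on some instance some agent sends at least $d\log_2(1/(e\varepsilon))$ bits.*

In this range, and for every $n$, the optimal cost of the busiest agent is therefore $\Theta(d\log(1/\varepsilon))$ oracle calls. For fixed $d$, it is $\Theta(\log(1/\varepsilon))$ bits, the order needed merely to write down the agent's decision.

## 5 Conclusions

When the cloud center may compute freely, convex coupling raises the worst-case oracle cost of an agent at high accuracy by at most a constant factor. For agents of bounded dimension, a second algorithm achieves the same for communicated bits. Its running time depends on the delay bounds through their Euclidean norm.

We have not shown that the dependence of the bit bound on $p_i$, or the time bound, is optimal. It also remains open whether one algorithm can attain the bounds of Theorems 1 and 2 together.

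## Appendix A: Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** We have $F^*\le2n$, $h(y)\ge0$ and $\eta_i\ge-1-\sigma$. Equation (3) gives $(4/\sigma)\sum_i\|\xi_i-y_i\|\le(3+2\sigma)n$, so $\sum_i\|\xi_i-y_i\|\le\sigma n$.

Choose $(\xi_i',\eta_i')\in\mathcal E_i$ within $\sigma$ of $z_i$. Projections are nonexpansive, so $\|x_i-\xi_i'\|\le2\sigma$. Hence $\|x_i-\xi_i\|\le3\sigma$ and $f_i(x_i)\le\eta_i'+2\sigma\le\eta_i+3\sigma$. Summing over $i$ gives equation (2). □

**Proof of Lemma 2:** Write $z=(\xi,\eta)$. Call the oracle at $\xi$, obtaining $\xi'$, $f_i(\xi')$ and a subgradient $w$ with $\|w\|\le1$. Use the first of the following cases that applies.

- If $\|\xi-\xi'\|>\delta$, take $c=(\xi-\xi',0)$. On $\mathcal E_i$ we have $\langle c,z'-z\rangle\le-\|c\|^2$.
- If $\eta<f_i(\xi')-3\delta$, take $c=(w,-1)$. On $\mathcal E_i$ we have $\langle c,z'-z\rangle\le\eta-f_i(\xi')+\delta\le-2\delta$.
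- If $\eta>1+\delta$, take $c=(0,1)$.

In each case $\langle c,z'-z\rangle\le-\delta\|c\|$ on $\mathcal E_i$, as required. If none applies, $z$ is within $4\delta=\sigma$ of $\mathcal E_i$. □

## Appendix B: Proof of Theorem 1

We use Grünbaum's inequality: under a log-concave probability density, every closed halfspace that contains the mean has probability at least $1/e$ (Grünbaum, 1960; Lovász and Vempala, 2007). The proof has five steps. We drop the index $i$ when discussing a single agent.

**Step 1.** We first show that Line 1 is well defined. Consider the cones in $\mathbb R^D$

$$C_{\mathcal I}=\{(w,r):\langle w,\zeta\rangle\le r\ \text{for all }\zeta\in\mathcal I\},\qquad C_{\mathcal O}=\{(\alpha\zeta,\alpha):\alpha\ge0,\ \zeta\in\mathcal O\}.$$

With $\kappa=\nu!\,|\mathbb B|$, integration along rays gives

$$\kappa V(z)=\int_{C_{\mathcal I}}e^{\langle w,z\rangle-r}\,dw\,dr,\qquad\kappa W(u,t)=\int_{C_{\mathcal O}}e^{\langle u,\chi\rangle-t\alpha}\,d\chi\,d\alpha.\tag{B1}$$

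These integrals diverge outside the open domains specified after equation (4). As Laplace transforms, $V$ and $W$ are log-convex, lower semicontinuous, and smooth on those domains. Thus $\Phi$ is convex and lower semicontinuous.

Where $\Phi$ is finite, we have $\|z_i\|\le2$, $\|u_i\|\le L$ and $t_i\ge-2L$. Also $H(z)+H^*(-u)\ge-2Ln$. The sublevel sets are therefore compact. Step 4 exhibits a finite value, so a minimiser exists.

Since $z_i^*\in\mathcal O_i$ and $H^*(-u)\ge-\langle u,z^*\rangle-H(z^*)$, we have $\Phi\ge H(z)-F^*$. By Lemma 1, the output in Line 2 is an $\varepsilon$-solution.

**Step 2.** Fix a minimiser. Normalise the two integrands in equation (B1) to probability densities, which are log-concave. Let $(\tilde w,\tilde r)$ and $(\tilde\chi,\tilde\alpha)$ be their means.

If $\psi$ is linear, then its mean under a density proportional to $e^{-\psi}$ on a $D$-dimensional cone equals $D$. Hence

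$$\tilde r-\langle\tilde w,z\rangle=D,\qquad t\tilde\alpha-\langle u,\tilde\chi\rangle=D.\tag{B2}$$

Differentiating equation (B1) gives $\bar u=(\beta/D)\tilde w$ and $\bar z=(\beta/D)\tilde\chi$. Optimality in $t$ gives $(\beta/D)\tilde\alpha=1$. Consequently,

$$\bar z_i=\tilde\chi_i/\tilde\alpha_i\in\mathcal O_i,\qquad t_i-\langle u_i,\bar z_i\rangle=\beta_i.\tag{B3}$$

Optimality in the stacked variables $z$ and $u$ gives $-\bar u\in\partial H(z)$ and $-u\in\partial H(\bar z)$. Therefore

$$\min\Phi=H(z)-H(\bar z)+2\sum_i\beta_i\le\sum_i\langle\bar u_i,\bar z_i-z_i\rangle+2\sum_i\beta_i.\tag{B4}$$

**Step 3.** We show that Line 4 does not increase $\min\Phi$. Hold $(z,u,t)$ fixed and consider an agent that satisfies equation (7).

If $\bar z$ is added to $\mathcal I$, then $C_{\mathcal I}$ is intersected with the halfspace $\langle w,\bar z\rangle\le r$. This halfspace excludes the mean, because equations (7) and (B2) give

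$$\langle\tilde w,\bar z\rangle-\tilde r=\frac D\beta\big(\langle\bar u,\bar z-z\rangle-\beta\big)>0.$$

So $V$ is multiplied by at most $\theta$.

Otherwise $C_{\mathcal O}$ is intersected with the halfspace $\langle c,\chi\rangle\le\alpha\langle c,\bar z\rangle$. By equation (B3), its boundary passes through the mean. So $W$ is multiplied by at most $\theta$.

In both cases $B$ is multiplied by at most $\theta^{1/D}$, and $\lambda B$ does not increase. Lemma 2 preserves the required inclusions for $\mathcal I$ and $\mathcal O$.

**Step 4.** We bound the number of halvings. If no agent satisfies equation (7), then equation (B4) gives $\min\Phi\le3\sum_i\beta_i$. Halving the weights lowers $\Phi$ at the current point by $\frac12\sum_i\beta_i$. The new minimum is thus at most $5/6$ of the old one.

To bound the initial value, take $z_i=(x_i^\circ,0)$, $-u\in\partial H(z)$ and $t_i=2L+1$. Then $V_i=\sigma^{-\nu_i}$ and $W_i\le2^{\nu_i}$, so

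$$\Phi\le n(4L+1+2/\sigma)\le5Ln.$$

There are therefore at most $J=\lceil\log_{6/5}(5L/\sigma)\rceil$ halvings.

**Step 5.** We bound the calls to one agent. Whenever it is consulted in Line 4,

$$\beta<\|\bar u\|\,\|\bar z-z\|\le4L.$$

By equation (B3), every $\zeta\in\mathcal O$ then satisfies

$$t-\langle u,\zeta\rangle=\beta+\langle u,\bar z-\zeta\rangle\le8L.$$

Since $\mathcal O$ contains a ball of radius $\delta$, we get $W\ge\delta^\nu(8L)^{-D}$. Since $\mathcal I-z\subseteq4\mathbb B$, we get $V\ge4^{-\nu}$. Thus $B\ge\delta/(32L)$, and

$$\lambda=\beta/B\le128L^2/\delta.$$

If the agent has already been consulted $N$ times in Line 4, then $\lambda\ge2^{-J}\theta^{-N/D}$. Hence

$$N\le\frac{D}{\ln(1/\theta)}\Big(J\ln2+\ln\frac{128L^2}\delta\Big)=O\big(p_i\log(1/\varepsilon)\big).$$

Initialisation and output add two calls. Every iteration except the last contains a halving or a call, so the algorithm stops. □

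## Appendix C: Proof of Theorem 2

The entropic barrier $\varphi$ of a convex body $\mathcal K\subset\mathbb R^\nu$ is a $\nu$-self-concordant barrier (Bubeck and Eldan, 2019; Chewi, 2021). We use the following standard consequences (Nesterov, 2004, Sections 4.1 and 4.2).

- **(P1)** If $\|z-a\|_a=b<1$, then $z\in\operatorname{int}\mathcal K$, and the norms $\|\cdot\|_z$ and $\|\cdot\|_a$ agree within a factor $(1-b)^{-1}$. Moreover, $\|\nabla\varphi(z)-\nabla\varphi(a)-\nabla^2\varphi(a)(z-a)\|_a^*\le b^2/(1-b)$.
- **(P2)** We have $\|\nabla\varphi(z)\|_z^*\le\sqrt\nu$. If $\|s-\nabla\varphi(z)\|_z^*\le1/4$, then $\langle s,z'-z\rangle\le2\nu$ for all $z'\in\mathcal K$.
- **(P3)** If $a$ minimises $\varphi$, then $\|z-a\|_a\le3\nu$ on $\mathcal K$.

For positive definite matrices, let $\operatorname{dist}(P,Q)$ be the sum of the absolute logarithms of the eigenvalues of $P^{-1}Q$. This is the path metric whose line element is the trace norm of $P^{-1/2}(dP)P^{-1/2}$ (Bhatia, 2007, Section 6.4). We need one lemma, whose argument follows Laddha et al. (2020).

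**Lemma 3:** *If $\nu\ge2$ and $\|a'-a\|_a\le7\rho$, then $\operatorname{dist}(\nabla^2\varphi(a),\nabla^2\varphi(a'))=O(\rho\sqrt{\nu\log\nu})$.*

**Proof of Lemma 3:** Let $P=\nabla^2\varphi(z)$. Let $X$ have density proportional to $e^{\langle\nabla\varphi(z),\cdot\rangle}$ on $\mathcal K$. Its mean is $z$ and its covariance is $P^{-1}$, so $Y=P^{1/2}(X-z)$ is isotropic and log-concave.

The derivative $\dot P$ in a direction $w$ satisfies

$$M:=-P^{-1/2}\dot PP^{-1/2}=\mathbb E\big[\langle Y,P^{1/2}w\rangle YY^T\big].$$

Klartag (2023) proved that $\operatorname{Var}\psi(Y)\le C\log\nu\;\mathbb E\|\nabla\psi(Y)\|^2$ for every isotropic log-concave $Y$ in $\mathbb R^\nu$ and every smooth $\psi$. By the Cauchy–Schwarz inequality,

$$\|M\|_F^2=\mathbb E\big[\langle Y,P^{1/2}w\rangle\,Y^TMY\big]\le2\sqrt{C\log\nu}\;\|w\|_z\|M\|_F.$$

The trace norm of $M$ is at most $\sqrt\nu\|M\|_F$. Integrate from $a$ to $a'$ and use (P1). □

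**Proof of Theorem 2:** The proof has six steps. An *epoch* of an agent is a period during which one report is in use.

**Step 1.** We record the accuracy of a report. If $\|z-a\|_G\le6.5\rho$, then $\|z-a\|_a\le7\rho$. By (P1), $z\in\operatorname{int}\mathcal K$, and the norms $\|\cdot\|_G$, $\|\cdot\|_a$ and $\|\cdot\|_z$ agree within a factor $1.001$. Also

$$\|q(z)-\nabla\varphi(z)\|_z^*\le1.001\Big(\rho^2+7\rho(e^\rho-1)+\frac{49\rho^2}{1-7\rho}\Big)\le60\rho^2.\tag{C1}$$

Let $s_i^k=q_i(z_i^k)+[1-o_i/\rho]_+r_i$, using the data from which $z^k$ was computed. Installing a report leaves this expression unchanged, because $o_i\ge\rho$ just before installation. Optimality in equation (9) gives

$$-[\mu_1^ks_1^k;\cdots;\mu_n^ks_n^k]\in\partial H(z^k).\tag{C2}$$

Thus $\|s_i^k\|\le L/\mu_i^k$. Since $\mathcal K_i\subseteq2\mathbb B$, (P1) implies $\nabla^2\varphi_i\succeq I/4$. For the matrix $G_i$ of any report, it follows that

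$$\mu_i^k\ge\bar\mu\quad\Longrightarrow\quad\|s_i^k\|_{G_i^{-1}}\le\rho/2.\tag{C3}$$

**Step 2.** We prove by induction on $k$ that

$$\|z_i^k-a_i\|_{G_i}\le6\rho,\qquad\|r_i\|_{G_i^{-1}}\le125\rho^2,\tag{C4}$$

$$\sum_i\nu_i\omega_i^k\le4T^2,\qquad\sum_i\omega_i^k(\ell_i^k)^2\le\rho^2.\tag{C5}$$

The induction also shows that every epoch starts with $\|z_i-a_i\|_{G_i}\le2\rho$, and that every step of $z_i$ has $G_i$-length at most $\rho/\tau_i$.

At $k=0$ we have $\sum_i\nu_i\pi_i=2T^2$ and $\mu_i^0\ge\bar\mu$. Since $s_i^0=G_i(z_i^0-a_i)$, equation (C3) gives the claims.

Assume them up to index $k$. By equations (C1) and (C4), and by (P2),

$$\|s_i^k-\nabla\varphi_i(z_i^k)\|^*_{z_i^k}\le200\rho^2,\qquad\|s_i^k\|_{G_i^{-1}}\le1.1\sqrt{\nu_i}.\tag{C6}$$

**Step 3.** We establish equation (C5) at $k+1$. Equation (10), the Cauchy–Schwarz inequality and $\rho=8\gamma T$ give

$$\sum_i\nu_i\omega_i^{k+1}\le(1-\gamma)4T^2+2\gamma T^2+\frac{2T\rho}{10}\le4T^2.$$

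Equation (10) also keeps $\omega_i^k\ge\pi_i$. So $\omega_i^{k+1}/\omega_i^k$ lies between $1-\gamma$ and $1+\ell_i^k/(10\sqrt{\nu_i})$, and

$$\Big|1-\frac{\mu_i^k}{\mu_i^{k+1}}\Big|\le2.1\gamma+\frac{\ell_i^k}{10\sqrt{\nu_i}}.$$

Put $\Delta_i=z_i^{k+1}-z_i^k$. Then $s_i^{k+1}=s_i^k+G_i\Delta_i+e_i$, where $e_i$ comes from fading the offset. By equation (C4), $\|e_i\|_{G_i^{-1}}\le125\rho\,\ell_i^k$. Hence $d_i=(1-\mu_i^k/\mu_i^{k+1})s_i^k+e_i$ satisfies

$$\|d_i\|_{G_i^{-1}}\le2.5\gamma\sqrt{\nu_i}+\ell_i^k/8.$$

Monotonicity of $\partial H$ and equation (C2) give

$$\sum_i\mu_i^{k+1}\langle G_i\Delta_i+d_i,\Delta_i\rangle\le0.$$

The vectors $\mu^{k+1}$ and $\omega^{k+1}$ are proportional. The Cauchy–Schwarz and triangle inequalities therefore yield

$$\Big(\sum_i\omega_i^{k+1}\|\Delta_i\|_{G_i}^2\Big)^{1/2}\le\Big(\sum_i\omega_i^{k+1}\|d_i\|_{G_i^{-1}}^2\Big)^{1/2}\le5\gamma T+\frac{1.01\rho}8\le\rho.$$

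This proves equation (C5). Since $\omega_i^{k+1}\ge\tau_i^2$, it also gives $\|\Delta_i\|_{G_i}\le\rho/\tau_i$.

**Step 4.** We establish equation (C4) at $k+1$.

First suppose that the agent is not retired. Until a request is sent, its counter is below $\rho$, and the counter lags the iterate by one step. So $z_i$ travels at most $3\rho$ from the start of the epoch to the request. It travels at most $\rho$ in the following $\tau_i$ steps. Adding the initial distance $2\rho$ gives the bound $6\rho$.

At an installation, the new anchor is within $6.5\rho$ of the old anchor and within $1.5\rho$ of the current point, both in the old norm. By Step 1, the old and new norms agree within a factor $1.01$. The new epoch thus starts within $2\rho$ of its anchor. Applying equation (C1) to both reports gives $\|r_i\|_{G_i^{-1}}\le125\rho^2$.

Now suppose that the agent is retired. Its recorded step lengths sum to at least $\rho R_i$. Equation (10) implies

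$$\mu_i^{j+1}\ge(1-\gamma)^2\exp\Big(\frac{\ell_i^j}{20\sqrt{\nu_i}}\Big)\mu_i^j,$$

and $(1-\gamma)^{2K}\ge e^{-3\Lambda}$. By the choice of $R_i$, we have $\mu_i^j\ge\mu_i^0\ge\bar\mu$ at every index $j$ of the final epoch, including its first.

During that epoch $o_i=0$, so $s_i$ is a fixed affine function of $z_i$ with linear part $G_i$. By equation (C3), $z_i$ stays within $\rho$ of its position at the start of the epoch. This completes the induction.

**Step 5.** We prove the accuracy and time bounds. By Step 1, $z_i^K\in\mathcal K_i$. Equations (C2), (C5) and (C6), together with (P2), give

$$H(z^K)-H(z^*)\le\sum_i\mu_i^K\langle s_i^K,z_i^*-z_i^K\rangle\le2\sum_i\nu_i\mu_i^K\le8\bar\mu(p+n)e^{-\gamma K}\le\sigma n.$$

Lemma 1 now applies.

The iterates do not depend on the actual delays. If these are at most $\tau_i$, Line 4 never waits, and the time is at most $K+2\max_i\tau_i=O(T\Lambda)$. Agent $i$ receives at most $R_i$ requests, which gives the bound on messages.

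**Step 6.** It remains to encode the messages of one agent.

By (P1) and (P3), the Hessian at the minimiser of $\varphi$ has eigenvalues in $[1/4,(3\nu/\sigma)^2]$. Rounding this point and its Hessian gives the initial report in $O(\nu^2\log(\nu/\sigma))$ bits. The final message has $O(\nu\log(\nu/\sigma))$ bits.

All other messages are coded relative to the current report $(a,v,G)$, which both parties know. To specify $a'$, the cloud center rounds $G^{1/2}(z-a)$ to within $\rho/2$. To specify $v'$, the agent rounds $G^{-1/2}(\nabla\varphi(a')-v)$ to within $\rho^2/2$. Both vectors have norm $O(\rho)$, so each takes $O(\nu\log\nu)$ bits.

For the Hessian, let $A=G^{-1/2}\nabla^2\varphi(a')G^{-1/2}$, whose eigenvalues lie in $[1/2,2]$. Suppose that $j$ of them have absolute logarithm above $\rho/2$. Form $A'$ by keeping these and replacing the others by 1.

The agent sends $j$ and the $j$ retained eigenpairs, with $O(\log\nu)$ bits per entry. This precision specifies a symmetric matrix $A''$ with

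$$e^{-\rho/(4\nu)}A'\preceq A''\preceq e^{\rho/(4\nu)}A',$$

where $A''=I$ if $j=0$. Both parties set $G'=G^{1/2}A''G^{1/2}$.

By the min-max principle, the ordered logarithmic eigenvalues of $(A'')^{-1}A$ and $(A')^{-1}A$ differ by at most $\rho/(4\nu)$. Thus $G'$ satisfies equation (8), and

$$\operatorname{dist}(G',\nabla^2\varphi(a'))\le\operatorname{dist}(G,\nabla^2\varphi(a'))-j\rho/4.$$

The distance between the reported and true Hessians starts at no more than $\nu\rho$. By Lemma 3, each change of anchor raises it by $O(\rho\sqrt{\nu\log\nu})$. The total number of transmitted eigenpairs is therefore

$$O\big(\nu+R_i\sqrt{\nu\log\nu}\big)=O\big(\nu\sqrt{\log\nu}\,\Lambda\big).$$

Each costs $O(\nu\log\nu)$ bits. Adding the other messages gives $O(\nu^2\log^{3/2}\nu\cdot\Lambda)$ bits in total. □

## Appendix D: Proof of Theorem 3

In both parts, take $h=0$ and no global constraints.

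**(a)** Consider minimising a 1-Lipschitz convex function on $\mathbb R^d$ over $[-b,b]^d$ to accuracy $\varepsilon\le b/16$. Deterministic methods need $\Omega(d\log(b/\varepsilon))$ first-order calls in the worst case (Nemirovski and Yudin, 1983; see also Braun et al., 2017). Equivalently, an adversary can answer any smaller number of calls so that every output has error above $\varepsilon$ for some consistent function.

Let each $\mathcal X_i$ be this cube with $b=d^{-1/2}$, and run one adversary per agent. If every agent receives fewer calls than the bound, the errors sum to more than $\varepsilon n$, contradicting equation (2). Finally, $\log(b/\varepsilon)\ge\frac12\log(1/\varepsilon)$.

**(b)** Let $f_i=0$ and $\mathcal X_i=\{a_i\}$, with arbitrary $a_i\in\mathbb B$. If each agent sends at most $N$ bits, the cloud center has at most $2^{nN}$ possible outputs $y$.

One output serves only the inputs with $\sum_i\|a_i-y_i\|\le\varepsilon n$. These have volume at most

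$$\frac{(d!\,|\mathbb B|)^n(\varepsilon n)^{nd}}{(nd)!}\le|\mathbb B|^n(e\varepsilon)^{nd}.$$

Covering all inputs requires $2^{nN}(e\varepsilon)^{nd}\ge1$, that is, $N\ge d\log_2(1/(e\varepsilon))$. □
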